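# Minimax Rates for Joint Transition Probabilities of High-Dimensional Binary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized binary vector autoregression, joint forecasts depend on the joint law of the innovations, which the model leaves unrestricted. This paper studies the estimation, from $n$ observations, of the probability that $r$ given coordinates are all zero one step after a given state. The coefficient matrix is known, and each of its rows has at most $s$ nonzero entries and absolute sum at most $\rho<1$. Uniformly consistent estimation is possible if and only if $r=o(\log^3 n)$, even when $s=1$. If the coefficients are nonnegative and the innovation vector is zero with probability at least $\pi$, the minimax error is $n_*^{-1/2}$ up to powers of $\log n$, where
$$n_*=\frac{n}{\min(s,r)^{\log\pi/\log\rho}}.$$
For the distribution function of the innovations, the exponent $1/2$ becomes $\frac12\min\{1,(1-\rho)/\rho\}$. These two rates hold when $r\ge\log^5 n$ and $\log r$ is smaller than $n_*$ by a fixed power of $\log n$.

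## 1 Introduction

Binary vector time series record which of many units are active in each period, such as the stocks that rose or the links present in a network. In the generalized binary vector autoregressive (gbVAR) model of Jentsch and Reichmann (2022), each coordinate either copies a past coordinate, possibly complemented, or takes a fresh innovation. Dai and Zhang (2025) study this model when the dimension $d$ may far exceed the sample size $n$. For a coefficient matrix $\mathcal A$ with boundedly many nonzero entries per row, they state the rate $\sqrt{\log d/n}$, a Gaussian approximation and the validity of a bootstrap. They impose no model on the dependence among the innovations.

An estimate of $\mathcal A$, together with the sample mean, gives a forecast for every single coordinate. Many questions concern several coordinates at once, for example whether a whole sector will be inactive tomorrow. This paper asks how far the high-dimensional theory can be extended from one coordinate to $r$ coordinates, and how far the bounded sparsity assumption can be relaxed in doing so. Throughout, the absolute row sums of $\mathcal A$ are at most $\rho<1$.

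Our first result is that the extension stops at $r$ of order $\log^3 n$. Below that order, joint probabilities can be estimated consistently when $\mathcal A$ is known. At that order they cannot, even though $\mathcal A$ is known, has at most one nonzero entry per row, and the covariance assumptions of Dai and Zhang hold.

Our main result concerns nonnegative coefficients and innovations that vanish simultaneously with probability at least $\pi$. For known $\mathcal A$ with row sparsity $s$, the sample is then worth
$$n_*=n/\min(s,r)^{\kappa},\qquad \kappa=\log\pi/\log\rho,$$
observations. We prove lower and upper bounds that match up to powers of $\log n$, provided $r\ge\log^5 n$ and $\log r\le n_*/\log^{2\kappa+4}n$. In particular, when $r\ge s$ and $r$ grows at most polynomially, bounded sparsity can be relaxed to $s\le n^{1/\kappa-\tau}$ for any $\tau>0$, while $s\ge n^{1/\kappa+\tau}$ rules out uniform consistency. If either nonnegativity or the condition on the innovations is dropped, the $\log^3 n$ barrier returns. For bounded $s$, a nondegenerate covariance matrix and nonzero coefficients bounded away from zero, the upper bounds extend to unknown $\mathcal A$ at an additional cost of order $\sqrt{\log d/n}$.

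Section 2 discusses earlier work, and Section 3 defines the model and the targets. Section 4 constructs the estimator, Section 5 states the bounds, and Section 6 concludes. The appendices contain the proofs.

**Frequently used notation.** We fix $\rho,\pi\in(0,1)$ and write
$$L=\log n,\qquad \beta=1-\rho,\qquad \kappa=\frac{\log\pi}{\log\rho},\qquad \gamma=\frac12\min\Big\{1,\frac{\beta}{\rho}\Big\}.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $\rho$ and $\pi$. We put $[d]=\{1,\dots,d\}$ and $s\wedge r=\min(s,r)$, and $x_W$ is the restriction of $x$ to $W$. The norm $|\cdot|_1$ is the sum of the absolute entries of a vector, masses of a signed measure, or coefficients of a polynomial. The norm $|\cdot|_{\max}$ is the largest absolute entry of a matrix.

## 2 Related literature

**Binary autoregressions.** Jentsch and Reichmann (2022) derive Yule–Walker equations and formulas for the transition probabilities of gbVAR processes. High-dimensional work on related models concentrates on the coefficients or their support (Katselis et al., 2016; Pandit et al., 2019; Dai and Zhang, 2025). Other multivariate binary models are studied by Franchi and Truquet (2024) and Bykhovskaya and Meddahi (2026). Belloni et al. (2024) estimate probabilities of binary configurations under sparse dependence. We know of no earlier minimax bounds for joint gbVAR probabilities with an unrestricted innovation law.

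**Population recovery.** The closest results concern recovering a law on the hypercube from independent samples whose bits are independently erased or flipped (Dvir et al., 2012; Moitra and Saks, 2013). De et al. (2017) and Polyanskiy et al. (2017) showed that flips in dimension $r$ require $\exp(\Theta(r^{1/3}))$ samples. Polyanskiy et al. also obtained the rate $n^{-\gamma}$, up to logarithms, for erasure probability $\rho$. The exponents $3$ and $\gamma$ below originate in these papers. We use the upper bounds of Polyanskiy et al. as ingredients. Our lower bounds borrow two devices from this literature: polynomials with a zero of high order at $1$, and analytic functions that are small on a disc tangent to the unit circle.

Those results do not determine the rates for a gbVAR process. Here the corruption of an innovation depends on the current state, whose law depends on the unknown innovation law. The usable coordinates form a random set with strong and unknown dependence. The exponent $\kappa$, the construction that forces it, and the estimator that handles these dependent erasures are the main contributions of this paper.

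**Extrapolation and selection.** Adding corruption and extrapolating back to none is the idea of SIMEX (Cook and Stefanski, 1994). Our extrapolation weights come from the dual polynomial of Špalek (2008). We select observations by multiplicative weights (Littlestone and Warmuth, 1994). Lemma 2 is analogous to the bounds of Mansour (1995) on Fourier coefficients of formulas of small width.

## 3 The gbVAR model and its joint probabilities

**Definition 1 (gbVAR(1) process).** Let $\mathcal A=(\alpha_{kl})$ be a $d\times d$ matrix with $\sum_l|\alpha_{kl}|\le\rho$ for every $k$. Put $\beta_k=1-\sum_l|\alpha_{kl}|\ge\beta$. Let the innovations $e_t$ be i.i.d. with law $Q$ on $\{0,1\}^d$. Independently over $(t,k)$ and of the innovations, set
$$X_{t,k}=\begin{cases}X_{t-1,l}&\text{with probability }|\alpha_{kl}|,\text{ if }\alpha_{kl}>0,\\ 1-X_{t-1,l}&\text{with probability }|\alpha_{kl}|,\text{ if }\alpha_{kl}<0,\\ e_{t,k}&\text{with probability }\beta_k.\end{cases}$$

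Following these choices backwards from a coordinate gives its *lineage*, which ends when an innovation is chosen. A lineage survives $m$ steps with probability at most $\rho^m$. Hence there is a unique stationary process, and we observe $X_1,\dots,X_n$ from it.

Let $\mathcal F_t$ be generated by the choices and innovations up to time $t$. Define
$$p_k(x)=\sum_{l:\alpha_{kl}>0}\alpha_{kl}x_l+\sum_{l:\alpha_{kl}<0}|\alpha_{kl}|(1-x_l)\in[0,1-\beta_k].$$
Given $\mathcal F_t$ and $e_{t+1}$, the coordinates of $X_{t+1}$ are independent, with
$$X_{t+1,k}\sim\mathrm{Bernoulli}\big(p_k(X_t)+\beta_ke_{t+1,k}\big).\tag{1}$$

**Definition 2 (Joint probabilities).** For $W\subset[d]$ and $x\in\{0,1\}^d$, let
$$F(W\mid x)=\mathbb E_{e\sim Q}\prod_{k\in W}\big(1-p_k(x)-\beta_ke_k\big),\qquad G(W)=Q(e_W=0).\tag{2}$$

By (1), $F(W\mid x)$ is the probability of moving from $x$ to a state that vanishes on $W$. As $W$ varies, $F$ is the joint distribution function of the one-step forecast, and $G$ is that of the innovation.

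Let $\mathcal V_W$ be the convex hull of the zero function and the functions $e\mapsto\mathbb 1\{e_Z=0\}$, $Z\subset W$.

**Proposition 1.**

(i) The product in (2) belongs to $\mathcal V_W$.

(ii) If $\mathrm{Cov}(e_t)\succeq cI$, then $\mathrm{Cov}(X_t)\succeq c\beta^2I$, and the symmetric part of $\sum_{j\ge0}\mathrm{Cov}(X_t,X_{t+j})$ is at least $c\beta^2I/2$.

Part (ii) gives Assumptions B2 and B3 of Dai and Zhang (2025). Every example in our lower bounds satisfies its hypothesis. Their Assumption B1 is bounded row sparsity with $\mathcal A\neq0$.

## 4 Estimation of joint probabilities

Fix a set $W$ with $|W|\le r$. Suppose that $\mathcal A$ is known and has at most $s$ nonzero entries per row.

### 4.1 Scores

By (1), the residuals $X_{t+1,k}-p_k(X_t)$ are conditionally independent with means $\beta_ke_{t+1,k}$. A multilinear function of them is therefore unbiased for its value at these means.

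**Definition 3 (Score).** Let $\phi\in\mathcal V_W$. A multilinear polynomial $\Gamma$ on $\mathbb R^W$ is an *$(M,\eta)$-score* for $\phi$ if $|\Gamma|\le M$ on $\{0,1\}^W$ and
$$\big|\Gamma\big((\beta_ke_k)_{k\in W}\big)-\phi(e)\big|\le\eta\quad\text{for all }e\in\{0,1\}^d.$$

The polynomial $\Gamma_F(u)=\prod_{k\in W}(1-p_k(x)-u_k)$ is a $(1,0)$-score for the product in (2).

For $G$ we use a result of Polyanskiy et al. (2017, equations (16)–(20) and Proposition 9). For all $r,N\ge1$, there is a function $g$ on $\{0,\dots,r\}$ such that
$$\max_{0\le k\le r}\big|\mathbb E\,g(\mathrm{Bin}(k,\beta))-\mathbb 1\{k=0\}\big|+N^{-1/2}\max|g|\le N^{-\gamma}.\tag{3}$$
Consequently
$$\Gamma_G(u)=\sum_{v\in\{0,1\}^W}g(|v|_1)\prod_{k\in W}\Big(\frac{\beta u_k}{\beta_k}\Big)^{v_k}\Big(1-\frac{\beta u_k}{\beta_k}\Big)^{1-v_k}$$
is an $(M,\eta)$-score for $\mathbb 1\{e_W=0\}$ with $\eta+M/\sqrt N\le N^{-\gamma}$.

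### 4.2 Selection and extrapolation

A score evaluated at all residuals can be exponentially large in $\sum_kp_k(X_t)$. We therefore remove the coordinates with $p_k(X_t)>0$, and select times so that no coordinate is removed often. We correct the resulting bias by removing still more coordinates and extrapolating.

Let $\ell=\lceil L\rceil$ and $\epsilon=1/(36\ell^2)$. Let $m$ be the least integer with $(s\wedge r)\rho^m\le\epsilon$, and put
$$N=\Big\lfloor\frac{\pi^m}{4}\Big\lfloor\frac{n-1}{m}\Big\rfloor\Big\rfloor.$$
The weights $c_0,\dots,c_{\ell^2}$ are given explicitly in Lemma 1.

**Algorithm 1 (Selection and extrapolation).**

*Input:* the observations, the set $W$ and a score $\Gamma$.

1. Let $R_t=\emptyset$ if $\sum_{k\in W}p_k(X_t)\le1$. Otherwise let $R_t=\{k\in W:p_k(X_t)>0\}$.
2. Start with $w_k=1$ for $k\in W$. For $t=1,\dots,n-1$, accept $t$ if $\sum_{k\in R_t}w_k\le2\epsilon\sum_{k\in W}w_k$. On acceptance, double $w_k$ for each $k\in R_t$.
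3. If fewer than $N$ times are accepted, return $0$. Otherwise let $t_1<\dots<t_N$ be the first $N$ of them.
4. For nonempty $J\subset[N]$ with largest element $i$, put
$$R(J)=\bigcup_{a\in J}R_{t_a},\qquad U^J_k=\big(X_{t_i+1,k}-p_k(X_{t_i})\big)\mathbb 1\{k\notin R(J)\}.$$
5. For $1\le j\le\ell^2$, compute $\widehat\theta_j=\binom Nj^{-1}\sum_{|J|=j}\Gamma(U^J)$.

*Output:* $\widehat\theta=-c_0^{-1}\sum_{j\ge1}c_j\widehat\theta_j$, truncated to $[0,1]$.

## 5 Asymptotic analysis

Let $\mathcal M(s)$ be the class of pairs $(\mathcal A,Q)$ in Definition 1 for which $\mathcal A$ has at most $s$ nonzero entries per row.

**Assumptions.**

- **C1.** All entries of $\mathcal A$ are nonnegative.
- **C2.** $Q(e=0)\ge\pi$.

Let $\mathcal M^+(s)$ be the subclass of $\mathcal M(s)$ satisfying both. Assumption C2 describes a common shock that sets all innovations to zero. The rest of $Q$ is arbitrary.

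For a class $\mathcal M$, define
$$\mathcal R_F(\mathcal M,r)=\sup_{\mathcal A,\ |W|\le r,\ x}\ \inf_{\widehat F}\ \sup_{Q:(\mathcal A,Q)\in\mathcal M}\mathbb E\big|\widehat F-F(W\mid x)\big|,$$
and define $\mathcal R_G$ in the same way. Estimators may be randomized and may depend on $\mathcal A$, $W$ and $x$. The lower bounds therefore also hold for unknown $\mathcal A$. By Proposition 1(i), averaging estimators of $G(Z)$ over $Z\subset W$ gives
$$\mathcal R_F\le\mathcal R_G.\tag{4}$$

### 5.1 The general model

**Theorem 1.** Let $1\le s,r\le d$, all of which may depend on $n$.

(i) If $r=o(L^3)$, then $\mathcal R_F(\mathcal M(s),r)$ and $\mathcal R_G(\mathcal M(s),r)$ tend to zero.

(ii) For each $\tau>0$ there is $c_\tau>0$ such that both risks are at least $c_\tau$ when $r\ge\tau L^3$ and $n$ is large. This holds on the subclass of $\mathcal M(1)$ satisfying C1, and also on the subclass satisfying C2.

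**Remark 1.** The example has two blocks of coordinates. Each block is often free of copied ones, but the two are never free at the same time. The state $x$ used for $F$ makes both free, so it is not visited. Part (i) shows that margins of order $o(L^3)$ can nevertheless be estimated at that state.

### 5.2 Sharp rates and the sparsity threshold

**Proposition 2.** Let $(\mathcal A,Q)\in\mathcal M^+(s)$ and $n\ge3$, and suppose that $\epsilon N\ge\log_2(2r)$. If $\Gamma$ is an $(M,\eta)$-score for $\phi$ and $\theta=\mathbb E_Q\phi(e)$, then Algorithm 1 satisfies
$$\mathbb E|\widehat\theta-\theta|\le18\Big(\eta+\frac{8M\ell}{\sqrt N}+\frac1n\Big)+\exp(-N/4).$$

The next theorem is our main result.

**Theorem 2.** Let $1\le s\le d$ and $L^5\le r\le d$, and put $n_*=n/(s\wedge r)^\kappa$. For all sufficiently large $n$, the risks over $\mathcal M^+(s)$ satisfy the following.

(i) If $n_*\ge1$, then
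$$\mathcal R_F\ge L^{-C}n_*^{-1/2},\qquad\mathcal R_G\ge L^{-C}n_*^{-\gamma}.$$

(ii) If $n_*\ge L^{2\kappa+4}\log r$, then
$$\mathcal R_F\le L^{C}n_*^{-1/2},\qquad\mathcal R_G\le L^{C}n_*^{-\gamma}.$$

(iii) If $s\wedge r\ge n^{1/\kappa+\tau}$ for a fixed $\tau>0$, then both risks are at least a constant $c_\tau>0$.

**Remark 2.** The exponent $\kappa$ has a simple meaning. Clearing $s$ parents takes about $m=\log s/\log(1/\rho)$ consecutive zero innovations, and such a run has probability $\pi^m=s^{-\kappa}$. The lower bound shows that all the other transitions together can carry almost no information about the target.

**Remark 3.** The upper bound does not require visits to $x$. Take $\mathcal A=\rho I$, $d=\lceil n^{1/\kappa+\tau}\rceil$ and $Q=\pi\delta_0+(1-\pi)\mathrm{Unif}$. With probability tending to one, no run of draws from $\delta_0$ that meets the sample is longer than $(1+\kappa\tau/2)L/\log(1/\pi)$. Given the mixture labels, each $X_t$ then has independent coordinates whose means sum to at least $cn^{\tau/2}$. Thus, with probability tending to one, the zero state is never observed. Its holding probability $F([d]\mid0)$ is still estimable with error $L^C/\sqrt n$.

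**Example 1.** The simulations of Dai and Zhang use nonnegative matrices with maximal row sum $\rho=0.6$. For this value $\gamma=1/3$, so root-$n$ estimation of $G$ is impossible already on $\mathcal M^+(1)$ when $r\ge L^5$. If $\pi=0.36$, then $\kappa=2$ and the sparsity threshold is $n^{1/2}$.

Under bounded sparsity, the coefficient matrix can be estimated first.

**Corollary 1.** Fix $s$ and $c_*>0$. Consider the models in $\mathcal M^+(s)$ with $\mathrm{Cov}(X_t)\succeq c_*I$ whose nonzero coefficients are at least $c_*$. Suppose that $\log d\le n/L^{2\kappa+4}$. For large $n$ and every $W\subset[d]$ and $x$, there are estimators that do not use $\mathcal A$ and satisfy
$$\mathbb E|\widehat F-F(W\mid x)|\le\frac{L^C}{\sqrt n}+C\sqrt{\frac{\log d}{n}},\qquad \mathbb E|\widehat G-G(W)|\le\frac{L^C}{n^{\gamma}}+C\sqrt{\frac{\log d}{n}}.$$
Here $C$ also depends on $s$ and $c_*$.

## 6 Conclusion

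With an unrestricted innovation law, knowledge of the gbVAR coefficients permits uniformly consistent estimation of joint forecast probabilities for $o(\log^3n)$ coordinates and no more. With nonnegative coefficients and a common zero shock, far larger sets can be handled. In the range of Theorem 2, row sparsity then divides the effective sample size by $(s\wedge r)^{\log\pi/\log\rho}$, up to logarithms.

Our bounds concern one prescribed probability at a time. We have not optimized the logarithmic factors or the running time, and we do not know whether the restriction on $\log r$ in Theorem 2(ii) is necessary.

## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** (i) Include each $k\in W$ in a random set $Z$ independently, with probability $\beta_k/(1-p_k(x))\le1$. The product in (2) equals $\mathbb P_Z(e_Z=0)\prod_{k\in W}(1-p_k(x))$.

(ii) Let $\mathcal B=\mathrm{diag}(\beta_k)$. Then
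$$\mathrm{Cov}(X_t)\succeq\mathrm{Cov}(\mathbb E[X_t\mid e_t])=\mathcal B\,\mathrm{Cov}(e_t)\,\mathcal B\succeq c\beta^2I.$$
Twice the symmetric part in question is $\mathrm{Cov}(X_t)$ plus the long-run covariance matrix, and the latter is positive semidefinite. ∎

## Appendix B. Proofs of the main results in Section 5

The lower bounds use the following notation.

- For $f(\omega)=\sum_{k\le K}a_k\omega^k$ with $K\le D$, let $\Delta_f$ be the signed measure on $\{0,1\}^D$ that spreads mass $a_k$ evenly over the vectors with $k$ ones.
- For $p,b\ge0$ with $p+b\le1$, let $T_{p,b}$ be the Markov kernel that maps $e$ to independent $\mathrm{Bernoulli}(p+be_k)$ variables.
- Fix an integer $h$ with $\rho^h\le1/36$, and put $\psi_\ell(\omega)=\sum_jc_j\omega^{hj}$, with the weights of Lemma 1.

By that lemma, $\psi_\ell$ has degree at most $h\ell^2$ and a zero of order greater than $\ell$ at $1$. Moreover,
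$$|\psi_\ell|_1=1,\qquad\psi_\ell(0)\ge1/18,\qquad\psi_\ell(\rho)\ge1/36.\tag{5}$$

We also use Le Cam's inequality. If two sample laws are within total variation distance $1/2$ and their targets differ by $\delta$, then every estimator has mean absolute error at least $\delta/4$ under one of them.

### B.1 Proof of Theorem 1

**(i)** For each transition and each $k\in W$, draw an independent Bernoulli variable with mean
$$\frac12+\frac{\beta}{2\beta_k}\Big(X_{t+1,k}-p_k(X_t)-\frac{\beta_k}2\Big)\in[0,1].$$
By (1), given the past and $e_{t+1}$, these variables are independent with means $\frac12+\frac\beta2(e_{t+1,k}-\frac12)$. We have thus produced $n-1$ i.i.d. copies of $e_W$ whose bits are flipped independently with probability $\frac12-\frac\beta4$.

Theorem 3 of Polyanskiy et al. (2017) states that $\exp(C_\delta r^{1/3})$ such samples suffice to estimate $Q(e_W=0)$ with root mean squared error $\delta$. For each fixed $\delta$, this number is $n^{o(1)}$. Now apply (4).

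**(ii)** Let $D=\lfloor\tau L^3/3\rfloor$. Take disjoint sets $W_1,W_2\subset\{3,\dots,d\}$ of size $D$, and let $W=W_1\cup W_2$. Put $\alpha_{k1}=\rho$ for $k\in W_1$ and $\alpha_{k2}=-\rho$ for $k\in W_2$. All other coefficients are zero.

For a fixed integer $q$, let $\ell_0=\lceil L/q\rceil$ and $f=\psi_{\ell_0}^q$. Then $|f|_1\le1$, the degree of $f$ is at most $K=hq\ell_0^2$, and its zero at $1$ has order at least $q\ell_0\ge L$. For large $n$, we have $K\le D/2$ and
$$\frac{6K^2}{q\ell_0D\rho\beta}\le\frac{C}{q^2\tau}.$$
Choose $q$ so that the right side is at most $\exp(-6)$. Lemma 3 then gives $|\Delta_fT_{\rho,\beta}|_1\le n^{-2}$.

Let $\Delta=\Delta_f\otimes\Delta_f$ on $\{0,1\}^W$, with the other coordinates set to zero. Its total mass is zero. Put $\vartheta=(1-\sqrt\pi)/2$. Under $Q_\pm$, the pair $(e_1,e_2)$ equals $(0,0)$, $(1,0)$ and $(1,1)$ with probabilities $\sqrt\pi$, $\vartheta$ and $\vartheta$. Independently, $(e_3,\dots,e_d)$ has law
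$$\sqrt\pi\,\delta_0+\vartheta(|\Delta|\pm\Delta)+(1-\sqrt\pi-\vartheta|\Delta|_1)\,\mathrm{Unif},$$
where $|\Delta|$ is the pointwise absolute value. Both laws satisfy C2 and $\mathrm{Cov}(e)\succeq cI$.

Condition on the first two coordinates of the process at all times. Their law is the same under $Q_\pm$, and the remaining vectors are then independent over time. The pattern $(0,1)$ never occurs, so at each step at least one block passes through $T_{\rho,\beta}$. The two conditional laws at each step therefore have total variation distance at most $\vartheta n^{-2}$. The sample laws are within $1/n$.

If $(x_1,x_2)=(0,1)$, then $F(W\mid x)=\mathbb E\rho^{|e_W|_1}$. Its two values differ by $2\vartheta f(\rho)^2\ge2\vartheta\,36^{-2q}$. Le Cam's inequality and (4) prove the claim under C2.

For C1, complement coordinate $2$ in the process, in $Q_\pm$ and in $x$. This is a bijection of the data that replaces $\alpha_{k2}=-\rho$ by $\alpha_{k2}=\rho$. ∎

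### B.2 Proof of Proposition 2 and Theorem 2(ii)

Run the acceptance rule on the infinite trajectory.

**Step 1: enough times are accepted.** Condition on $\mathcal F_t$ and on the event $e_{t+1}=\dots=e_{t+m}=0$, which has conditional probability at least $\pi^m$. By C1, a coordinate of $X_{t+m}$ can equal one only if its lineage survives $m$ steps.

The event $k\in R_{t+m}$ requires both that one of the at most $s$ parents of $k$ equals one and that $\sum_{l\in W}p_l(X_{t+m})>1$. A union bound for the first event and Markov's inequality for the second bound its probability by $(s\wedge r)\rho^m\le\epsilon$.

By Markov's inequality again, with probability at least $1/2$ the acceptance condition holds at time $t+m$ for the weights in force after time $t$. In that case some time in $(t,t+m]$ is accepted, because the weights change only on acceptance. Each successive block of length $m$ therefore contains an acceptance with conditional probability at least $\pi^m/2$. Thus $t_N<\infty$ almost surely, and the binomial Chernoff bound gives
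$$\mathbb P(t_N>n-1)\le\exp(-N/4).\tag{6}$$

**Step 2: no coordinate is removed often.** Each acceptance multiplies $\sum_kw_k$ by at most $1+2\epsilon$. Hence every $k$ lies in at most
$$\log_2r+N\log_2(1+2\epsilon)\le4\epsilon N=:B$$
of the sets $R_{t_1},\dots,R_{t_N}$. Note that $N\ge36\ell^2$ and $3B\ell^2/N=1/3$.

**Step 3: stochastic error.** Let $e\sim Q$ be independent of the data, and let $e^J$ be $e$ with the coordinates in $R(J)$ set to zero. Define
$$\theta_j=\binom Nj^{-1}\sum_{|J|=j}\mathbb E_e\,\phi(e^J),$$
so that $\theta_0=\theta$.

Suppose that $\max J=i$. The time $t_i$ is a stopping time, and $R(J)$ is $\mathcal F_{t_i}$-measurable. By (1) and multilinearity, $\mathbb E[\Gamma(U^J)\mid\mathcal F_{t_i}]$ is within $\eta$ of $\mathbb E_e\phi(e^J)$. Multilinear interpolation from $\{0,1\}^W$ also gives
$$|\Gamma(U^J)|\le M\prod_{k\in W}\big(|U_k^J|+|1-U_k^J|\big)\le M\prod_{k\in W\setminus R_{t_i}}\big(1+2p_k(X_{t_i})\big)\le8M.$$
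The last step holds because the probabilities in the final product sum to at most one.

Write $\widehat\theta_j=\sum_i\Xi_i$, where $\Xi_i$ collects the terms with $\max J=i$. Then $|\Xi_i|\le8M\lambda_i$, where
$$\lambda_i=\binom{i-1}{j-1}\Big/\binom Nj\le\frac jN,\qquad\sum_i\lambda_i=1.$$
Since $t_i+1\le t_{i+1}$, the variables $\Xi_i-\mathbb E[\Xi_i\mid\mathcal F_{t_i}]$ are martingale differences. Their variances sum to at most $64M^2j/N$. Therefore
$$\mathbb E|\widehat\theta_j-\theta_j|\le\eta+8M\ell/\sqrt N,\qquad1\le j\le\ell^2.\tag{7}$$

**Step 4: extrapolation error.** If $\phi(e)=\mathbb 1\{e_Z=0\}$, then $\phi(e^J)=\mathbb 1\{S\subset R(J)\}$ with $S=\{k\in Z:e_k=1\}$. Apply Lemma 2 and Step 2, and average over $e$ and $Z$. For every $\phi\in\mathcal V_W$ this gives, almost surely,
$$\Big|\sum_{j\ge0}c_j\theta_j\Big|\le\sum_{a>\ell}3^{-a}\le\frac1n.\tag{8}$$

Before truncation,
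$$\widehat\theta-\theta=-\frac1{c_0}\Big(\sum_{j\ge1}c_j(\widehat\theta_j-\theta_j)+\sum_{j\ge0}c_j\theta_j\Big).$$
Since $c_0\ge1/18$ and $\sum_j|c_j|=1$, equations (6)–(8) prove Proposition 2.

Under the hypothesis of Theorem 2(ii), we have $m\le CL$ and
$$\pi^m=(\rho^m)^\kappa\ge\big(\rho\epsilon/(s\wedge r)\big)^\kappa.$$
Hence $N\ge cn_*L^{-2\kappa-1}$, and $\epsilon N\ge cL\log r\ge\log_2(2r)$ for large $n$. Apply the proposition to $\Gamma_F$ and $\Gamma_G$. ∎

### B.3 Proof of Theorem 2(i) and (iii)

Let $s_0=s\wedge r$ for part (i), and $s_0=\lceil n^{1/\kappa+\tau}\rceil$ for part (iii). In part (iii), constants may depend on $\tau$. In both cases $s_0\le n^C$ and
$$D:=\max(s_0,\lceil L^5\rceil)\le r.$$

Let $0<\vartheta\le(1-\pi)/2$. Let $f=\sum_{k\le K}a_k\omega^k$ be a real polynomial with $|f|_1\le1$, $K\le CL^2$, and a zero of order at least $\ell=\lceil L\rceil$ at $1$. We choose $\vartheta$ and $f$ in Step 5.

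**Step 1: two models.** Let $W=[D]$. Put $\alpha_{kl}=\rho/s_0$ for $k\le D$ and $l\le s_0$, and let all other coefficients be zero. For $k\in W$,
$$p_k(X_t)=\rho Y_t/s_0,\qquad\text{where }Y_t=\sum_{l\le s_0}X_{t,l}.$$

Let $K'=\lceil(K+1)/\beta\rceil$, which is at most $D/2$ for large $n$. With $a_k=0$ for $k>K$, define
$$q_\pm(k)=\frac{|a_k|}2\pm\frac{a_k}4+\frac{1-|f|_1/2}{K'+1},\qquad0\le k\le K'.$$
These are probability vectors because $f(1)=0$. Let $\nu_\pm$ be the law that draws $k$ from $q_\pm$ and places ones on a uniformly chosen $k$-subset of $W$. Set
$$Q_\pm=\pi\delta_0+\vartheta\nu_\pm+(1-\pi-\vartheta)\,\mathrm{Unif}.$$

Both models belong to $\mathcal M^+(s)$ and satisfy $\mathrm{Cov}(e)\succeq(1-\pi)I/8$. Since $\nu_+-\nu_-=\Delta_f/2$,
$$G_+(W)-G_-(W)=\frac{\vartheta f(0)}2,\qquad F_+(W\mid0)-F_-(W\mid0)=\frac{\vartheta f(\rho)}2.\tag{9}$$

We reveal to the estimator which of the three mixture components was used at each time. These labels have the same law in both models. Given the labels, the coordinates outside $W$ are independent of those in $W$ and have the same law in both models. We may therefore discard them.

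**Step 2: information in one transition.** For $0\le p\le\rho$, let
$$I(p)=\mathrm{KL}(\nu_+T_{p,\beta}\,\|\,\nu_-T_{p,\beta}).$$

Suppose first that $Dp\ge\rho L^4$. Since $|\nu_+-\nu_-|\le2\nu_-$, bounding KL by $\chi^2$ gives $I(p)\le|\Delta_fT_{p,\beta}|_1$. Lemma 3 yields
$$I(p)\le\sqrt{D+1}\,(C/L)^{\ell/2}\le n^{-2}.\tag{10}$$

Suppose next that $Dp<\rho L^4$, so that $p<1/L$. Put
$$b=\frac{\beta}{1-1/L},\qquad\zeta=\max_{|z|=1}|f(1-b+bz)|.$$
For large $n$ we have $b<1$ and $\zeta\le1$. The kernel $T_{p,\beta}$ is $T_{0,b}$ followed by $T_{p,1-1/L}$. By data processing, $I(p)$ is at most the $\chi^2$ divergence between $\nu_+T_{0,b}$ and $\nu_-T_{0,b}$.

These two laws are exchangeable, so it suffices to compare their numbers of ones. The difference of the corresponding generating functions is $f(1-b+bz)/2$, which has degree at most $K$. Under the second law, the probability of $j\le K$ ones is at least
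$$\frac{\sum_{k\le K'}\mathbb P(\mathrm{Bin}(k,b)=j)}{2(K'+1)}=\frac{\mathbb P(\mathrm{Bin}(K'+1,b)>j)}{2b(K'+1)}\ge\frac1{4(K'+1)}.$$
The identity sums over the position of success number $j+1$. The inequality holds because a binomial median is at least the integer part of the mean, and the mean here is at least $K+1$. Parseval's identity now gives
$$I(p)\le(K'+1)\zeta^2\le CL^2\zeta^2.\tag{11}$$

Since $D\ge s_0$, this second case arises at $p=\rho Y_t/s_0$ only if $Y_t<L^4$.

**Step 3: informative states are rare.** Let $\rho'=\rho(1-1/L)$. Let $m_0\ge0$ be the least integer with $(\beta s_0/4)(\rho')^{m_0}<L^4$. Then $m_0\le CL$, and consequently $\rho^{m_0}\le CL^4/s_0$.

Suppose that $m_0\ge1$, and condition on all labels. Chernoff's bound gives two estimates.

- At a time $u$ with the uniform label, $Y_u$ conditionally dominates $\mathrm{Bin}(s_0,\beta/2)$. Hence $Y_u\ge\beta s_0/4$, except with probability $\exp(-L^4/4)$.
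- At any time, $Y_{u+1}$ conditionally dominates $\mathrm{Bin}(s_0,\rho Y_u/s_0)$. If $Y_u\ge L^4$, then $Y_{u+1}\ge\rho'Y_u$, except with probability $\exp(-\rho L^2/2)$.

If any of the times $t-m_0+1,\dots,t$ has the uniform label, these estimates and the minimality of $m_0$ give $Y_t\ge L^4$, except with probability $n^{-2}$. Writing $\kappa_\vartheta=\log(\pi+\vartheta)/\log\rho$, we obtain
$$\mathbb P(Y_t<L^4)\le(\pi+\vartheta)^{m_0}+n^{-2}\le(CL^4/s_0)^{\kappa_\vartheta}+n^{-2}.\tag{12}$$
This also holds trivially when $m_0=0$.

**Step 4: information in the sample.** In each model, start a second chain on $W$ from the all-ones state at time $-n$, using the same choices and innovations. By C1 it dominates the stationary chain, so it also satisfies (12). The two chains agree from time $1$ onwards, except with probability at most $D\rho^n=o(1)$.

The restarted chains have the same initial state in both models. Apply the chain rule for KL to their $2n$ transitions and labels. Only transitions with the label $\nu_\pm$ contribute, and (10)–(12) bound the total by
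$$CnL^2\zeta^2(CL^4/s_0)^{\kappa_\vartheta}+o(1).\tag{13}$$
If (13) tends to zero, Pinsker's inequality shows that the stationary sample laws have total variation distance $o(1)$.

**Step 5: choice of the perturbation.** For part (iii), take $f=\psi_\ell$ and a constant $\vartheta$ so small that $\kappa_\vartheta(1/\kappa+\tau)>1$. Then (13) tends to zero. By (5), both differences in (9) are bounded away from zero. Le Cam's inequality proves (iii).

For part (i), take $\vartheta=1/L$. Then $\kappa-C/L\le\kappa_\vartheta\le\kappa$, so (13) is at most $CL^{4\kappa+2}n_*\zeta^2+o(1)$. It therefore suffices to have
$$\zeta\le CL^{-2\kappa-2}n_*^{-1/2}.\tag{14}$$
The choice $f=L^{-2\kappa-2}n_*^{-1/2}\psi_\ell$ satisfies (14). By (9), both risks are at least $L^{-C}n_*^{-1/2}$. This proves (i) except for $\mathcal R_G$ when $\rho>1/2$.

In that case $\gamma=\beta/(2\rho)$. Consider
$$\Phi(\omega)=\exp\Big(-\gamma\,\frac{1+\omega}{1-\omega}\,\log n_*\Big),$$
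which is analytic and bounded by one on the unit disc. Let $\varphi$ be the Taylor polynomial of degree $\lceil2L^2\rceil$ of $\Phi((1-1/L)\omega)$. The $k$th Taylor coefficient is real and at most $(1-1/L)^k$ in absolute value. Hence $|\varphi|_1\le L$, and the truncation error on the closed unit disc is at most $L/n^2$. Also $\varphi(0)=n_*^{-\gamma}$.

Put $b'=b+1/(2L)$. For $|z|=1$, the point $(1-1/L)(1-b+bz)$ lies in the disc with diameter $[1-2b',1]$. On that disc,
$$\mathrm{Re}\,\frac{1+\omega}{1-\omega}\ge\frac{1-b'}{b'}\ge\frac\rho\beta-\frac CL.$$
Since $1\le n_*\le n$, it follows that $|\varphi(1-b+bz)|\le Cn_*^{-1/2}$.

The polynomial $f=L^{-2\kappa-2}\psi_\ell\varphi$ thus meets all our requirements, including (14), and $f(0)\ge L^{-2\kappa-2}n_*^{-\gamma}/18$. Equation (9) and Le Cam's inequality complete the proof. ∎

### B.4 Proof of Corollary 1

Let $\Sigma^{(j)}=\mathrm{Cov}(X_{t+j},X_t)$, so that $\Sigma^{(1)}=\mathcal A\Sigma^{(0)}$. Compute the sample versions from the first half of the data.

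Two chains driven by the same choices and innovations differ in a given coordinate after $j$ steps with probability at most $\rho^j$. The Doob martingales of the sums of $X_{t,k}$, $X_{t,k}X_{t,l}$ and $X_{t+1,k}X_{t,l}$ therefore have increments bounded by $C$. By Azuma's inequality, with probability at least $1-1/n$,
$$|\widehat\Sigma^{(j)}-\Sigma^{(j)}|_{\max}\le\lambda:=C\sqrt{\log(nd)/n},\qquad j=0,1.$$
We work on this event, since its complement contributes at most $1/n$ to the error.

Let $\widehat{\mathcal A}$ minimize $|\widehat\Sigma^{(1)}-\mathcal A'\widehat\Sigma^{(0)}|_{\max}$ over matrices $\mathcal A'$ satisfying the coefficient constraints of the corollary. Every row $v$ of $\widehat{\mathcal A}-\mathcal A$ has $|v\Sigma^{(0)}|_\infty\le4\lambda$. Hence
$$c_*|v|_2^2\le v\Sigma^{(0)}v^\top\le4\lambda\sqrt{2s}\,|v|_2.$$
Since $\lambda\to0$, the supports of $\widehat{\mathcal A}$ and $\mathcal A$ agree for large $n$. For suitable constants, $\widetilde{\mathcal A}=(1-C\lambda)\widehat{\mathcal A}$ then satisfies, entrywise,
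$$(1-\xi)\mathcal A\le\widetilde{\mathcal A}\le\mathcal A,\qquad\xi=C'\lambda\le1/2.$$
Define $\widetilde p_k$ and $\widetilde\beta_k$ from $\widetilde{\mathcal A}$, and use them in the two scores.

Run Algorithm 1 on the second half of the data with $r=d$ and with $s$ in place of $s\wedge r$. Always take $R_t=\{k\in W:p_k(X_t)>0\}$. This set and the retained residuals depend on $\mathcal A$ only through its support. The proof of Proposition 2 applies to this variant. It does not use stationarity, so it applies conditionally on the first half. The condition on $\epsilon N$ follows from the bound on $\log d$.

It remains to bound the change of target. For $F$, the score is exact for
$$\phi(e)=\prod_{k\in W}\big(1-\widetilde p_k(x)-\beta_ke_k\big)\in\mathcal V_W.$$
We have $0\le p_k-\widetilde p_k\le2\xi\widetilde p_k$. By telescoping, $\phi$ differs from the product in (2) by at most
$$2\xi\sum_{k\in W}\widetilde p_k(x)\prod_{l\in W\setminus\{k\}}\big(1-\widetilde p_l(x)\big)\le2\xi.$$

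For $G$, include each $k\in W$ in $Z$ independently with probability $\beta_k/\widetilde\beta_k\in[1-\xi/\beta,1]$. By (3), the modified polynomial is an $(M,\eta)$-score for $\phi(e)=\mathbb P_Z(e_Z=0)$, with the same $M$ and $\eta$. This function is within $\xi/\beta$ of $\mathbb 1\{e_W=0\}$.

In both cases the additional error is $O(\lambda)$, which proves the corollary. ∎

## Appendix C. Auxiliary lemmas

The first lemma is the construction of Špalek (2008). We include a short proof.

**Lemma 1.** For every integer $\ell\ge2$ there are real numbers $c_0,\dots,c_{\ell^2}$ with $\sum_j|c_j|=1$ and $c_0\ge1/18$, such that $\sum_jc_jP(j)=0$ for every polynomial $P$ of degree at most $\ell$.

*Proof.* Consider the linear functional
$$P\longmapsto\sum_{i=-\ell}^{\ell}(-1)^i\binom{2\ell}{\ell+i}\frac{P(i^2)-P(2)}{2-i^2}.$$
If $\deg P\le\ell$, the quotient is a polynomial in $i$ of degree less than $2\ell$. The sum is a finite difference of order $2\ell$, so it vanishes.

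The coefficient of $P(0)$ is $\frac12\binom{2\ell}{\ell}$. The absolute values of all coefficients sum to at most
$$2\binom{2\ell}\ell\sum_{i\in\mathbb Z}\frac1{|i^2-2|}\le9\binom{2\ell}\ell,$$
because $i^2-2\ge i(i-1)$ for $i\ge2$. Normalizing the coefficients proves the lemma. ∎

**Lemma 2 (Extrapolation under arbitrary erasure patterns).** Let $R_1,\dots,R_N$ be sets, with $N\ge\ell^2$, such that each element belongs to at most $B$ of them. Write $R(J)=\bigcup_{i\in J}R_i$. For every finite set $S$,
$$\Big|\sum_{j=0}^{\ell^2}c_j\binom Nj^{-1}\sum_{|J|=j}\mathbb 1\{S\subset R(J)\}\Big|\le\sum_{a>\ell}\Big(\frac{3B\ell^2}N\Big)^a.$$

*Proof.* For $I\subset[N]$, put
$$\chi_S(I)=\sum_{J\subset I}(-1)^{|I\setminus J|}\mathbb 1\{S\subset R(J)\}.$$
We show by induction on $a$ that, for every $S$,
$$\sum_{|I|=a}|\chi_S(I)|\le(3B)^a.\tag{15}$$

This is clear for $a=0$. If $a\ge1$ and $S$ is empty, every term vanishes. Otherwise fix $k\in S$, and split $I$ into $I_1=\{i\in I:k\in R_i\}$ and $I_2=I\setminus I_1$. A union that covers $S$ must use an index from $I_1$. Therefore
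$$\chi_S(I)=\sum_{\emptyset\ne J_1\subset I_1}(-1)^{|I_1\setminus J_1|}\chi_{S\setminus R(J_1)}(I_2).$$
There are at most $B^u/u!$ choices of $I_1$ of size $u$, and at most $2^u$ choices of $J_1$ for each. Summing over $I_2$ by the induction hypothesis bounds the left side of (15) by
$$\sum_{u=1}^a\frac{(2B)^u}{u!}(3B)^{a-u}\le\big(\exp(2/3)-1\big)(3B)^a\le(3B)^a.$$

Möbius inversion gives $\mathbb 1\{S\subset R(J)\}=\sum_{I\subset J}\chi_S(I)$. The average of this expression over $|J|=j$ is
$$\sum_{a=0}^N\frac{\binom ja}{\binom Na}\sum_{|I|=a}\chi_S(I).$$
The terms with $a\le\ell$ are polynomials in $j$ of degree at most $\ell$, so Lemma 1 removes them. For the remaining terms, use (15), $\sum_j|c_j|=1$ and $\binom ja/\binom Na\le(\ell^2/N)^a$. ∎

The last lemma adapts the idea of De et al. (2017, Section 5.2) to asymmetric noise, with explicit dependence on the noise level.

**Lemma 3.** Let $f=\sum_ka_k\omega^k$ have degree at most $K\le D/2$, satisfy $|f|_1\le1$, and have a zero of order at least $\ell\ge1$ at $1$. If $p,b>0$ and $p+b\le1$, then
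$$|\Delta_fT_{p,b}|_1\le\sqrt{D+1}\,\Big(\frac{6K^2}{\ell Dp(1-p)}\Big)^{\ell/2}.$$

*Proof.* The measure $\Delta_fT_{p,b}$ is exchangeable. Its norm therefore equals the coefficient norm of the generating function of the number of ones,
$$H_b(z)=\sum_ka_k\big(u+b(z-1)\big)^ku^{D-k},\qquad u=1-p+pz.$$
By Cauchy–Schwarz and Parseval's identity, this norm is at most $\sqrt{D+1}\max_{|z|=1}|H_b(z)|$.

Fix $|z|=1$, and put $y=|z-1|$ and $V=Dp(1-p)$. For $j<\ell$,
$$\partial_v^jH_v(z)\big|_{v=0}=(z-1)^ju^{D-j}f^{(j)}(1)=0.$$
For $0\le v\le b$ we have $|u+v(z-1)|\le1$. Also $|u|^2=1-p(1-p)y^2$. Consequently
$$|\partial_v^\ell H_v(z)|\le K^\ell y^\ell|u|^{D-K}\le K^\ell y^\ell\exp(-Vy^2/4).$$
The right side is largest at $y^2=2\ell/V$. Taylor's formula and $\ell!\ge\ell^\ell\exp(-\ell)$ give
$$|H_b(z)|\le\frac{K^\ell}{\ell!}\Big(\frac{2\ell}V\Big)^{\ell/2}\exp(-\ell/2)\le\Big(\frac{6K^2}{\ell V}\Big)^{\ell/2}.$$
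This proves the lemma. ∎
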